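# Optimal Margins and Compression Bounds for Convex Combinations of Functions from Anchored Random Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Support vector machines and boosted stumps are convex combinations of functions anchored at training points. The theory of random classes shows that such combinations generalize when their margin is large. We ask which margins are possible at all. Allow finitely many arbitrary bounded functions, each anchored at $k$ training points, and let $\gamma(d,k)$ be the best margin that can be guaranteed for every class, total or partial, of VC dimension $d$. We show that $\gamma(d,k)$ has two thresholds. It is zero for $k<d$ and equals $1/(2^{d+1}-1)$ at $k=d$. For $d\le k\le 2d$ it equals $\binom kd2^{-k}$ up to a polynomial factor. Beyond $2d$ it approaches one, with a defect of $e^{-\Theta(k/d)}$ for large $k/d$. The same method shows that compressing $n$ examples from a partial class requires $\Theta(d\ln(n/d))$ retained points in the worst case, even with unlimited side information. We also prove that no finite family of measurable similarity functions gives halfplanes a margin, and that $2^{cN}$ arbitrary similarity functions, for an absolute constant $c>0$, give halfspaces on $\{0,1\}^N$ only an exponentially small one.

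**Keywords:** random classes, voting classifiers, similarity functions, margins, sample compression, Ramsey theory

## 1. Introduction

Classical generalization bounds concern a class of functions fixed before the data are seen. Gat (1999) and Cannon et al. (2002) extended them to classes that depend on the sample. Andonova Jaeger (2005) proved a relative deviation inequality for such *random classes* and derived margin bounds for their convex hulls. Her results put support vector machines (SVMs) and boosting over decision stumps under one theorem. Both produce a vote of functions $h(Z_i,\cdot)$, where $Z_i$ is a training point and $h$ comes from a finite list. We call $Z_i$ an *anchor*. The functions $h$ need only be bounded; positive definiteness plays no role.

These bounds are useful only if the random convex hull contains a function with a large margin. It is therefore natural to ask which learning problems can be given such a margin.

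For positive definite kernels the answer is restrictive. Ben-David et al. (2002) showed that most classes of constant VC dimension have no Euclidean embedding with a large margin. Anchored functions can do more. Thresholds on the line have no uniform Euclidean margin, but a stump placed at a training point classifies them with margin one. Balcan et al. (2008) showed that, for a fixed distribution of the instances, general similarity functions can succeed where every positive definite kernel fails. This leaves three questions. Is one anchor enough for every learnable class? If not, how many are needed? How does the margin grow with their number?

We answer these questions in terms of the VC dimension $d$. A positive margin requires exactly $d$ anchors in the worst case, and a margin polynomial in $1/d$ requires $(2-o(1))d$. Below the second threshold, the best choice of anchors together with any finite amount of side information improves on randomly drawn anchors by at most a polynomial factor.

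The attainable margins follow from known results on one-inclusion graphs (Haussler et al., 1994; Rubinstein et al., 2009). Our contribution is the matching impossibility results. Their difficulty is that the functions are arbitrary, their number is unrestricted, and the anchors are chosen after all the labels are known. We use a structural Ramsey theorem to reduce arbitrary functions to functions of a local pattern. We then construct random patterns that hide the labels from every set of anchors simultaneously.

The method also determines the optimal size of sample compression for partial classes, closing the gap left by Alon et al. (2021). Two further results, proved without Ramsey theory, show that the restrictions already apply to halfspaces.

## 2. Definition of Anchored Random Classes

Let $\mathcal X$ be a set of instances and $\mathcal Z=\mathcal X\times\{-1,1\}$. Write $z^n=(z_1,\dots,z_n)$, with $z_i=(x_i,y_i)$, for a sample.

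A *kernel with $k$ anchors* is any function $h:\mathcal Z^k\times\mathcal X\to[-1,1]$. A finite family $\mathcal K$ of such kernels defines the random class

$$\mathcal H(z^n)=\{h(z_{i_1},\dots,z_{i_k},\cdot):\ h\in\mathcal K,\ 1\le i_1,\dots,i_k\le n\}.\tag{2.1}$$

This class grows with the sample and ignores its order. These are the incremental and permutation properties of Andonova Jaeger (2005). It has at most $|\mathcal K|n^k$ elements.

The *margin* of $\mathcal K$ on $z^n$ is

$$\operatorname{mar}(\mathcal K,z^n)=\max_{f\in\operatorname{conv}\mathcal H(z^n)}\ \min_{i\le n}y_if(x_i)=\min_Q\ \max_{g\in\mathcal H(z^n)}\mathbb E_Q\,yg(x).\tag{2.2}$$

Here $Q$ runs over the distributions on the sample, and the second equality is the minimax theorem. In particular,

$$\operatorname{mar}(\mathcal K,z^n)\le\max_{g\in\mathcal H(z^n)}\frac1n\sum_{i=1}^ny_ig(x_i).\tag{2.3}$$

A margin assumption restricts which labeled samples may occur without prescribing a label for every instance. We therefore work with partial classes (Alon et al., 2021). A *class* $\mathcal C$ is a set of maps $c:\mathcal X\to\{-1,1,*\}$, and it is *total* if the value $*$ never occurs. A sample is *realizable* if some $c\in\mathcal C$ satisfies $c(x_i)=y_i$ for all $i$. The VC dimension is the largest size of a set on which all $\pm1$ labelings are realizable. Define

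$$\gamma_k(\mathcal C)=\sup_{\mathcal K}\ \inf_{z^n}\operatorname{mar}(\mathcal K,z^n),\qquad \gamma(d,k)=\inf_{\mathrm{VC}(\mathcal C)\le d}\gamma_k(\mathcal C).\tag{2.4}$$

The supremum is over finite families of kernels with $k$ anchors. The inner infimum is over realizable samples of all sizes. Both quantities are nonnegative and nondecreasing in $k$.

Throughout, $d\ge1$ and $\binom m{\le d}=\sum_{i\le d}\binom mi$. Measurability of kernels is assumed only in Theorem 3.

## 3. Main Results

The following problems fit definition (2.1).

**Problem 1.** *SVMs and similarity functions.* Take one anchor and $h((x',y'),x)=y'K(x',x)$. Suppose $K$ is positive definite, $K(x,x)\le1$, and the sample is separated through the origin of the feature space with Euclidean margin $\theta$. The point of least norm in the convex hull of the signed feature vectors then gives margin at least $\theta^2$ in (2.2). Upper bounds on (2.2) thus also limit Euclidean margins.

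**Problem 2.** *Boosting.* A decision stump has one anchor, and the choice of kernel specifies its coordinate and sign. A weak learner trained on $k$ examples is a kernel with $k$ anchors.

**Problem 3.** *Sample compression.* A scheme that *keeps $k$ points* from samples of size $n$ is a finite family of $\pm1$-valued kernels with $k$ anchors, such that every realizable $z^n$ is labeled correctly by a single member of $\mathcal H(z^n)$. The index of the kernel is the side information. We allow the family to depend on $n$ and put no bound on its size.

**General problem.** By Theorem 2 of Andonova Jaeger (2005), a vote with margin $\gamma$ has generalization error at most of order

$$\frac{(\ln n)\,\ln\big(|\mathcal K|(2n)^k\big)}{n\gamma^2}\tag{3.5}$$

at any fixed confidence level. We want to know which pairs $(k,\gamma)$ are available for classes of VC dimension $d$.

**Theorem 1** *For every $d\ge1$:*

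*(a) If $k<d$, then $\gamma(d,k)=0$.*

*(b) $\gamma(d,d)=\dfrac1{2^{d+1}-1}$.*

*(c) If $d\le k\le2d$, then*

$$\frac12\binom kd2^{-k}\ \le\ \gamma(d,k)\ \le\ 5d^{3/2}\binom kd2^{-k}.\tag{3.6}$$

*(d) If $k\ge2d$, then*

$$\Big(\frac23\Big)^{k/d}\ \le\ 1-\gamma(d,k)\ \le\ \min\Big\{\frac{2d}{k+1},\ 2\Big(\frac23\Big)^{\lfloor k/(8d)\rfloor}\Big\}.\tag{3.7}$$

*For every class of VC dimension at most $d$, each lower bound on the margin is achieved by a single kernel. All the upper bounds hold for one class $\mathcal U_d$ on $\mathbb N$, in the following stronger form. For every $\varepsilon>0$ and $n\ge n_0(d,k,\varepsilon)$, every finite family of kernels has margin at most the stated bound plus $\varepsilon$ on some realizable sample of size $n$.*

The proof is in Section 4. Since $n_0$ does not depend on the family, letting the number of kernels grow with $n$ does not help.

Let $k=\alpha d$ with $\alpha$ fixed. For $1\le\alpha<2$ the best margin is exponentially small, and (3.6) gives the exact exponent:

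$$\log_2\gamma(d,k)=-k\big(1-H(1/\alpha)\big)+O(\ln d),$$

where $H$ is the binary entropy. For $\alpha>2$ the margin is at least the constant $1-2/\alpha$. With $k=4d$, for example, (3.5) is of order $d\ln^2n/n$ for every class of VC dimension $d$.

The closest earlier results on these thresholds concern weak learning from randomly drawn examples (Goldman et al., 1995; Helmbold and Warmuth, 1995). Helmbold and Warmuth obtain a polynomial advantage from $2d-\Omega(\sqrt{d\ln d})$ examples. Since $\binom kd2^{-k}\le e^{-(2d-k)^2/(2k)}$ for $k\le 2d$, inequality (3.6) shows that margin $d^{-O(1)}$ requires $k\ge2d-O(\sqrt{d\ln d})$. Their sample size therefore cannot be improved even by a teacher who knows the distribution, selects the examples, and attaches a message of any prescribed length.

The construction behind (3.7) also settles Problem 3.

**Theorem 2** *(Compression bound) There is an absolute constant $c_0$ such that the following holds for $n\ge c_0d$. Every class of VC dimension $d$ has a scheme that keeps at most $21\,d\ln(n/d)$ points. Every scheme for $\mathcal U_d$ keeps at least*

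$$\tfrac13\,d\ln(n/d)$$

*points, whatever the amount of side information. The same lower bound holds for a total multiclass class of DS dimension $d$.*

The DS dimension is that of Daniely and Shalev-Shwartz (2014), and we recall it in the proof. The upper bound is the usual compression by boosting (Freund, 1995; David et al., 2016; Alon et al., 2021).

The earlier lower bound, for dimension one, was $(\ln n)^{1-o(1)}$. It is due to Alon et al. (2021) for partial classes and to Pabbaraju (2024) for multiclass classes. It counts points and bits together and rests on lower bounds for the Alon–Saks–Seymour problem. Theorem 2 removes the $o(1)$, gives the dependence on $d$, and counts points alone. For *proper* schemes on total classes, a lower bound that tolerates any fixed amount of side information appears in the preprint arXiv:2612.44200. Our reconstruction functions are unrestricted.

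The class $\mathcal U_d$ is partial. The first threshold, however, already occurs for familiar total classes. Let $\mathcal P_d$ be the class on $\mathbb R^2$ whose positive sets are the graphs of polynomials of degree less than $d$.

**Theorem 3** *(Hierarchy) Let $d\ge2$, and let $\mathcal C$ be either $\mathcal P_d$ or the class of closed affine halfspaces in $\mathbb R^d$. For every finite family $\mathcal K$ of Borel kernels with $k<d$ anchors and every $n$,*

$$\inf_{z^n\ \mathrm{realizable}}\operatorname{mar}(\mathcal K,z^n)\le\sqrt{\frac{2\ln\big(|\mathcal K|(2n)^k\big)}n}.\tag{3.8}$$

*The class $\mathcal P_d$ has VC dimension $d$, and one Borel kernel with $d$ anchors gives it margin one.*

Each additional anchor thus enlarges the collection of representable total classes. The right side of (3.8) is the bound one gets for purely random labels, and at that margin (3.5) is vacuous. For $d=2$ this applies to halfplanes and arbitrary Borel similarity functions.

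The proof of Theorem 3 uses instances of unbounded precision. The next result is a quantitative version on the Boolean cube.

**Theorem 4** *Let $k\ge1$, $n\ge3$ and $N\ge300k^2\ln n$. For every family $\mathcal K$ of at most $n^k$ kernels with $k$ anchors on $\{0,1\}^N$, there is a linearly separable sample $z^n$ with*

$$\operatorname{mar}(\mathcal K,z^n)\le4\sqrt k\,n^{-1/4}.\tag{3.9}$$

With $k=1$ and $n=\lfloor e^{N/300}\rfloor$, any $n$ similarity functions leave some linearly separable sample with margin $2^{-\Omega(N)}$. The order of the exponent is optimal, because the kernel $y'I(x=x')$ always gives margin at least $2^{-N}$. Exponential bounds for votes over a *fixed* base class go back to Goldmann et al. (1992). Our proof borrows their use of random integer weights.

## 4. Proofs

We begin with three lemmas. The first recasts the randomized one-inclusion predictor as a kernel. It uses the following theorem of Rubinstein et al. (2009). If $V\subseteq\{-1,1\}^m$ has VC dimension at most $d\le m$, then the subgraph of the cube induced by $V$ has at most $\rho|V|$ edges, where

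$$\rho=m\binom{m-1}{\le d-1}\Big/\binom m{\le d}\le d.\tag{4.10}$$

**Lemma 5** *If $\mathrm{VC}(\mathcal C)\le d\le k$, then there is a kernel with $k$ anchors whose margin on every realizable sample is at least*

$$\gamma_0=\binom kd\Big/\binom{k+1}{\le d}\ \ge\ 1-\frac{2d}{k+1}.$$

**Proof.** Put $m=k+1$. Pascal's identity gives $\gamma_0=1-2\rho/m$, and the stated inequality follows from $\rho\le d$.

For $\mathbf x\in\mathcal X^m$, let $V\subseteq\{-1,1\}^m$ be the set of its realizable labelings. Every subset of $V$ has VC dimension at most $d$, even if $\mathbf x$ has repeated entries. By (4.10), any $r$ edges of the graph on $V$ cover at least $r/\rho$ vertices. The fractional form of Hall's theorem therefore splits each edge $e=\{y,y'\}$ into nonnegative shares $w(e,y)+w(e,y')=1$ so that no vertex receives more than $\rho$ in total.

Let $y_{-i}$ denote $y$ without its $i$th coordinate. If $y\in V$ lies on an edge $e$ in direction $i$, set

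$$\phi_{\mathbf x,i}(y_{-i})=y_i\big(1-2w(e,y)\big).$$

Both ends of $e$ give the same value. If $y\in V$ lies on no such edge, set $\phi_{\mathbf x,i}(y_{-i})=y_i$. Set all remaining values to zero. Then

$$\frac1m\sum_{i=1}^my_i\,\phi_{\mathbf x,i}(y_{-i})\ge\gamma_0\qquad\text{for all }y\in V.\tag{4.11}$$

Define

$$h(z_1,\dots,z_k,x)=\frac1m\sum_{i=1}^m\phi_{(x_1,\dots,x_{i-1},x,x_i,\dots,x_k),\,i}(y_1,\dots,y_k).$$

Let $Q$ be any distribution on a realizable sample, and draw the anchors and $(x,y)$ independently from $Q$. By exchangeability and (4.11), $\mathbb E\,yh(z_1,\dots,z_k,x)\ge\gamma_0$. Some choice of anchors is at least as good as the average, so (2.2) completes the proof. □

We now define $\mathcal U_d$. A *system* is a linearly ordered set in which every subset $E$ of size $d+1$ carries a *forbidden labeling* $F_E\in\{-1,1\}^E$. Floyd and Warmuth (1995) used forbidden labelings to study maximum classes; here they are assigned freely. An isomorphism of systems preserves the order and the forbidden labelings. A labeling $y$ of a subset of a system is *admissible* if $y|_E\ne F_E$ for every $E$ contained in its domain.

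Place a copy of every finite system on consecutive blocks of $\mathbb N$, and assign the remaining forbidden labelings arbitrarily. Let $\mathcal U_d$ consist of all admissible labelings of finite subsets of $\mathbb N$, extended by $*$. Every set of size $d$ is shattered and no set of size $d+1$ is. Hence $\mathrm{VC}(\mathcal U_d)=d$.

For a finite subset $T$ of a system and a point $x\notin T$, let $\tau_T(x)$ be the isomorphism type of the system induced on $T\cup\{x\}$, with $x$ marked. For $|T|\le k$, the number of possible types is bounded by a constant $N_0=N_0(d,k)$.

A system is an ordered complete hypergraph whose edges are colored from the finite set $\{-1,1\}^{d+1}$. The following theorem of Nešetřil and Rödl (1977) and Abramson and Harrington (1978) therefore applies.

> For finite systems $A,B$ and an integer $r$, there is a finite system $C$ with this property: whenever the induced copies of $A$ in $C$ are colored with $r$ colors, there is an induced copy of $B$ in $C$ within which all copies of $A$ have the same color.

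Using Ramsey's theorem to restrict an arbitrary learner is a known technique; see, for example, Alon et al. (2019). We need the structural version in order to preserve a prescribed system.

**Lemma 6** *Let $B$ be a system on $n$ points with an admissible labeling $y$. Let $\mathcal K$ be a finite family of kernels with $k$ anchors on $\mathbb N$, and let $\eta>0$. Then $B$ can be identified with an induced subsystem of $\mathbb N$ so that the realizable sample $z^n=((v,y_v))_{v\in B}$ has the following property. If $g\in\mathcal H(z^n)$ has its anchors at the set $T$, and $x,x'\in B\setminus T$ satisfy $\tau_T(x)=\tau_T(x')$, then $|g(x)-g(x')|<\eta$.*

**Proof.** Color each set $\{v_1<\dots<v_j\}\subset\mathbb N$ with $j\le k+1$ by the table of integers

$$\Big\lfloor\eta^{-1}h\big((v_{a_1},\epsilon_1),\dots,(v_{a_k},\epsilon_k),v_a\big)\Big\rfloor,$$

indexed by $h\in\mathcal K$, by $a_1,\dots,a_k,a\le j$, and by $\epsilon\in\{-1,1\}^k$. There are finitely many colors.

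Let $A_1,\dots,A_t$ list the systems with at most $k+1$ points, up to isomorphism. Put $C_0=B$, and let $C_i$ be given by the quoted theorem for the pair $A_i,C_{i-1}$. Start from a copy of $C_t$ in $\mathbb N$ and pass successively to copies of $C_{t-1},\dots,C_0$. This yields a copy of $B$ in which isomorphic subsets with at most $k+1$ points have the same color.

If $\tau_T(x)=\tau_T(x')$, then the isomorphism from $T\cup\{x\}$ to $T\cup\{x'\}$ sends $x$ to $x'$. It preserves the order, so it fixes $T$ pointwise. Hence $\lfloor g(x)/\eta\rfloor$ and $\lfloor g(x')/\eta\rfloor$ are corresponding entries of equal tables. □

A *local construction* of a labeled system on $\{1,\dots,n\}$ uses independent, finitely valued random variables $\omega_A$, indexed by the nonempty sets $A$ with at most $d+1$ points. The label $y_v$ is a function of $\omega_{\{v\}}$. The labeling $F_E$ is a function of $(\omega_A)_{A\subseteq E}$ and always differs from $y|_E$. Write $\Omega_T=(\omega_A)_{A\subseteq T}$.

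**Lemma 7** *Let $\beta\ge0$. Suppose that for every $n$ there is a local construction such that*

$$\mathbb E\big[y_x\,\psi(\tau_T(x))\mid\Omega_T\big]\le\beta\tag{4.12}$$

*for all $|T|\le k$, all $x\notin T$, all values of $\Omega_T$, and all functions $\psi$ with values in $[-1,1]$. Then for $n\ge n_0(d,k,\varepsilon)$, every finite family of kernels with $k$ anchors has margin at most $\beta+\varepsilon$ on some $\mathcal U_d$-realizable sample of size $n$.*

**Proof.** Given $\Omega_T$, the pair $(y_x,\tau_T(x))$ depends only on the variables $\omega_A$ with $x\in A\subseteq T\cup\{x\}$. These families of variables are disjoint for different $x$. By Hoeffding's inequality, the bound

$$\sum_{x\notin T}y_x\,\psi(\tau_T(x))\le n(\beta+\varepsilon/3)\tag{4.13}$$

fails with probability at most $e^{-n\varepsilon^2/18}$.

There are at most $(n+1)^k$ sets $T$ and at most $2^{N_0}$ functions $\psi$ with values $\pm1$. For $n\ge n_0(d,k,\varepsilon)$, some outcome therefore satisfies (4.13) for all of them. By linearity it satisfies (4.13) for all $\psi$ with values in $[-1,1]$.

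Apply Lemma 6 to this outcome with $\eta=\varepsilon/3$. Outside its anchor set $T$, each $g\in\mathcal H(z^n)$ is within $\eta$ of a $[-1,1]$-valued function of $\tau_T(x)$. Therefore

$$\frac1n\sum_vy_vg(v)\le\frac kn+\eta+\beta+\frac\varepsilon3\le\beta+\varepsilon$$

once $n\ge3k/\varepsilon$. Now use (2.3). □

**Proof of Theorem 1.**

*Attainable margins.* Lemma 5 gives the lower bounds in (b) and (c), because $\binom{d+1}{\le d}=2^{d+1}-1$ and $\binom{k+1}{\le d}\le2^{k+1}$. It also gives the first term of the minimum in (3.7).

For the second term, let $t=\lfloor k/(8d)\rfloor$; we may assume $t\ge1$. Let $h$ be the kernel of Lemma 5 with $8d$ anchors, whose margin is at least $3/4$. For anchor tuples $T_1,\dots,T_t$, define

$$h'(T_1,\dots,T_t,x)=\mathbb E\operatorname{sign}(\xi_1+\dots+\xi_t),$$

where the $\xi_j$ are independent signs with means $h(T_j,x)$.

Given a realizable sample, draw the $T_j$ independently according to the weights of a vote for $h$ with margin at least $3/4$. At each sample point $(x,y)$, the resulting signs are independent and each is wrong with probability at most $1/8$. Hence

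$$\mathbb P\Big(y\sum_j\xi_j\le0\Big)\le\big(\mathbb E\,7^{-y\xi_1/2}\big)^t\le\big(\sqrt7/4\big)^t\le(2/3)^t.$$

The corresponding vote for $h'$ has margin at least $1-2(2/3)^t$.

It remains to give three local constructions and verify (4.12) for each. In all three, the labels $y_v$ are independent uniform signs.

*Upper bounds in (a) and (b).* For $|E|=d+1$, let $\omega_E$ be uniform on $\{-1,1\}^E\setminus\{(1,\dots,1)\}$. Let $F_E$ be the coordinatewise product of $\omega_E$ and $y|_E$. Given the labels, $F_E$ is then uniform among the labelings other than $y|_E$.

If $|T|<d$, then $\tau_T(x)$ records only the position of $x$ in the order, and the left side of (4.12) is zero. This proves (a).

If $|T|=d$, then $\tau_T(x)$ also records $F_{T\cup\{x\}}$. Regard $\psi$ as a function of this labeling. All terms of the conditional expectation cancel except two, which leaves

$$\frac{\psi(y|_T,-1)-\psi(y|_T,+1)}{2(2^{d+1}-1)}\le\frac1{2^{d+1}-1}.$$

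This proves (b).

*Upper bound in (c).* For $k=2d$ the bound exceeds one, so assume $d\le k<2d$. We forbid labelings on a sparse family of smaller sets, so that one restriction serves many sets $E$. Covering large sets by a random family of small ones is familiar from constructions of Turán systems (Frankl and Rödl, 1985). Put

$$j=2d-k,\qquad s=k-d=d-j,\qquad p=\min\Big\{1,\ k\Big/\binom dj\Big\}.$$

Independently of the labels and of each other, the sets $A$ of size $j+1$ each receive, with probability $p$, a *proposal*. A proposal is a uniformly random labeling of $A$. It *survives* if it differs from $y|_A$.

If some subset of $E$ carries a surviving proposal, take the lexicographically first such subset and extend its proposal by $+1$ to obtain $F_E$. Otherwise set $F_E=-y|_E$. In both cases $F_E\ne y|_E$.

Fix $T$, $x$ and $\Omega_T$. Let $\mathcal G$ be the event that both of the following hold:

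1. No proposal on a set $I\cup\{x\}$ with $I\subseteq T$ agrees with $y$ on all of $I$.
2. For every $J\subseteq T$ with $|J|=d$, some set $I\cup\{x\}$ with $I\subseteq J$ has a proposal.

This event does not involve $y_x$. On $\mathcal G$, every proposal through $x$ inside $T\cup\{x\}$ survives for both values of $y_x$. Moreover, the rule $F_E=-y|_E$ is not used for any $E$ with $x\in E\subseteq T\cup\{x\}$. Thus, on $\mathcal G$, changing $y_x$ does not change $\tau_T(x)$.

It follows that $\mathcal G$ contributes zero to the left side of (4.12). That expression is therefore at most

$$\mathbb P(\mathcal G^c\mid\Omega_T)\le p\binom kj2^{-j}+\binom kd(1-p)^{\binom dj}\le k\,\frac{\binom kj}{\binom dj}\,2^{-j}+\binom kde^{-k}.$$

Since $k-j=2s$, we have $\binom kd\binom dj=\binom kj\binom{2s}s$. Hence

$$\frac{\binom kj}{\binom dj}\,2^{-j}=\binom kd2^{-k}\cdot\frac{4^s}{\binom{2s}s}\le2\sqrt d\,\binom kd2^{-k}.$$

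Here we used $\binom{2s}s\ge4^s/(2\sqrt s)$ for $s\ge1$; the case $s=0$ is immediate. Since $2k\sqrt d+1\le5d^{3/2}$, inequality (4.12) holds with $\beta$ equal to the right side of (3.6).

*Upper bound on the margin in (d).* Give each point an independent uniform color $\kappa_v\in\{1,\dots,d\}$. For each pair $A$, let $\omega_A$ be uniform on $\{-1,1\}^A\setminus\{(1,1)\}$, and let $\Phi_A$ be its coordinatewise product with $y|_A$. Every set $E$ of size $d+1$ contains a pair of points of equal color. Take the lexicographically first such pair $A$, and extend $\Phi_A$ by $+1$ to obtain $F_E$.

Fix $T$, $x$ and $\Omega_T$. Let $\mathcal G$ be the event that $\omega_{\{v,x\}}(v)=-1$ for every $v\in T$ with $\kappa_v=\kappa_x$. If $T$ has $k_c$ points of color $c$, then by convexity

$$\mathbb P(\mathcal G\mid\Omega_T)=\frac1d\sum_{c=1}^d(2/3)^{k_c}\ge(2/3)^{k/d}.$$

Condition further on $\mathcal G$ and $\kappa_x$. The label $y_x$ and the signs $\omega_{\{v,x\}}(x)$, for the points $v$ above, are then independent and uniform. So the labelings $\Phi_{\{v,x\}}$ for these $v$ are jointly independent of $y_x$. Together with $\kappa_x$ and $\Omega_T$, they determine $\tau_T(x)$. Again $\mathcal G$ contributes zero, and (4.12) holds with $\beta=1-(2/3)^{k/d}$.

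Lemma 7 now gives all the upper bounds, in the stronger form stated. □

**Proof of Theorem 2.**

*Upper bound.* Use the kernel $h'$ above with $t=\lceil\ln(2n/d)/\ln(3/2)\rceil$. By (2.3), some $g\in\mathcal H(z^n)$ satisfies $\sum_i(1-y_ig(x_i))\le d$. Its sign, with ties broken as $+1$, errs on at most $d$ sample points. Keep these points as additional anchors whose labels override the prediction. The total number of anchors is $8dt+d$, which is at most $21\,d\ln(n/d)$ when $n/d$ is large.

*Lower bound.* Put $m=2\lfloor n/(2d)\rfloor$ and $r=\lfloor\frac12\ln m\rfloor$. Label $\{1,\dots,m\}$ by $y_v=(-1)^v$. For each pair $A$, choose $\Phi_A$ independently and uniformly among the three labelings other than $y|_A$.

Call $x=2i-1$ and $x'=2i$ *twins over $T$* if both lie outside $T$ and, for every $v\in T$, the labelings $\Phi_{\{v,x\}}$ and $\Phi_{\{v,x'\}}$ coincide when $x$ is identified with $x'$. For a single $v$ this has probability $2/9$. These events are independent over $v$ and over the pairs $\{2i-1,2i\}$ disjoint from $T$. The probability that some $T$ with $|T|\le r$ has no twins is therefore at most

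$$(m+1)^r\exp\big(-(m/2-r)(2/9)^r\big).$$

Since $(2/9)^r\ge m^{-4/5}$, this is less than one for large $m$. Fix an outcome in which every such $T$ has twins.

Place $d$ copies of this labeled block one after another. Every set $E$ of size $d+1$ contains a pair within one block. Define $F_E$ from the first such pair, as before. The labeling $y$ is admissible.

If $|T|<d(r+1)$, then some block contains at most $r$ points of $T$, and so contains twins $x,x'$ over those points. The twins are adjacent in the order. The map that fixes $T$ and sends $x$ to $x'$ therefore preserves the order, the blocks and the labelings $\Phi$. Hence $\tau_T(x)=\tau_T(x')$, although $y_x\ne y_{x'}$.

Suppose a scheme keeps $k<d(r+1)$ points. Apply Lemma 6 with $\eta=1$. Every $g\in\mathcal H$ then takes equal values at two sample points with opposite labels. Repeating points to bring the sample size to $n$ does not change $\mathcal H$, so the scheme fails. Thus

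$$k\ge d(r+1)>\tfrac12d\ln m\ge\tfrac13d\ln(n/d)$$

when $n/d$ is large.

*Multiclass classes.* Following Pabbaraju (2024), replace the value $*$ in each $c\in\mathcal U_d$ by a new label used by that concept alone. A scheme for the resulting total class gives a scheme for $\mathcal U_d$, by replacing every output other than $\pm1$ with $+1$.

The DS dimension is the largest $\ell$ for which the restriction of the class to some $\ell$ points contains a *pseudo-cube*. This is a finite nonempty set of vectors in which every vector has, for each coordinate, a neighbor differing in that coordinate only. If $\ell\ge2$, no vector of a pseudo-cube contains a new label, since its neighbor in another coordinate would have to come from the same concept. The pseudo-cube is then all of $\{-1,1\}^\ell$, so $\ell\le d$. Sets of size $d$ are shattered, so the DS dimension equals $d$. □

**Proof of Theorem 3.**

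For $\mathcal P_d$, let $u_1,\dots,u_n$ be independent standard Gaussian numbers, and let $w$ be a polynomial of degree less than $d$ with independent standard Gaussian coefficients. For halfspaces, let the $u_i$ be independent standard Gaussian vectors in $\mathbb R^{d-1}$, and let $w$ be an affine function with independent standard Gaussian coefficients. Let $y_1,\dots,y_n$ be uniform signs, with all these choices independent. Set

$$x_i^\eta=\big(u_i,\ w(u_i)-\eta I(y_i=-1)\big).$$

For $\eta>0$ the sample is realized by the graph of $w$ in the first case, and by the closed halfspace above the graph in the second.

Evaluation of $w$ at any $d$ of the points $u_i$ is almost surely a bijective linear map of its coefficients. Hence any $d$ or fewer of the points $x_i^0$ have a joint Lebesgue density.

If a random vector $\xi$ has a density and $\varphi$ is bounded and Borel, then $\mathbb E|\varphi(\xi+a)-\varphi(\xi)|\to0$ as $a\to0$. This follows from the continuity of translations in $L^1_{\mathrm{loc}}$. Each value of a kernel on the sample involves at most $k+1\le d$ distinct points. Conditionally on the labels, all these values therefore converge in $L^1$, as $\eta\to0$, to their values at $\eta=0$. The right side of (2.3) converges in the same way.

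At $\eta=0$ the instances are independent of the labels. Allow the anchors to carry arbitrary labels. The right side of (2.3) is then at most the largest correlation of $(y_i)$ with one of $|\mathcal K|(2n)^k$ vectors in $[-1,1]^n$ that are independent of $(y_i)$. By the maximal inequality for sub-Gaussian variables, its expectation is at most the right side of (3.8). Letting $\eta\to0$ proves (3.8).

By interpolation, $\mathcal P_d$ shatters any $d$ points with distinct first coordinates. It shatters no $d+1$ points, because $d$ positive points determine the polynomial.

Finally, define a kernel with $d$ anchors as follows. If the anchors are positive and have distinct first coordinates, it equals $+1$ exactly on the graph interpolating them. Otherwise it equals $+1$ exactly at the positive anchors. It equals $-1$ elsewhere. Given a realizable sample, choose $d$ distinct positive points as anchors if possible, and otherwise include all its positive points among the anchors. The resulting function labels the sample correctly. □

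**Proof of Theorem 4.**

The claim is trivial for $n\le256k^2$, so assume that $n$ is larger. Put

$$q=8k,\qquad s=9k,\qquad D=\lceil3s^2\ln n\rceil,\qquad M=n^{q/2}.$$

There are vectors $u_1,\dots,u_n\in\{0,1\}^D$ such that, among any $s$ of them, each has a coordinate at which it alone equals one. This is a superimposed code (Kautz and Singleton, 1964). To obtain one, take independent entries equal to one with probability $1/s$. The probability of failure is at most $n^se^{-D/(es)}<1$. Fix such vectors.

Let $a$ be uniform on $\{1,\dots,M\}^D$, and independently let $b_1,\dots,b_n$ be independent uniform bits. Set

$$y_i=2b_i-1,\qquad v_i=\langle a,u_i\rangle+b_i.$$

Let $x_i$ consist of $u_i$ followed by the binary digits of $v_i$. This takes $D+\lceil\log_2(DM+2)\rceil\le300k^2\ln n$ bits, and we pad with zeros to length $N$. The sample is linearly separable, since $y_i=\operatorname{sign}(v_i-\langle a,u_i\rangle-\frac12)$.

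Define $x_i^0$ in the same way, with $\langle a,u_i\rangle$ in place of $v_i$. These points are independent of the labels.

Fix a set $J$ of at most $s$ indices and condition on the labels. For $j\in J$, let $\pi(j)$ be a coordinate at which $u_j$ alone, among the vectors indexed by $J$, equals one. Then $(x_i)_{i\in J}$ is obtained from $(x_i^0)_{i\in J}$ by replacing $a$ with $a+\sum_{j\in J}b_je_{\pi(j)}$. This shift changes the law of $a$ by at most $s/M$ in total variation. Hence the laws of $(x_i,y_i)_{i\in J}$ and $(x_i^0,y_i)_{i\in J}$ differ by at most $s/M$.

For a kernel $h\in\mathcal K$, indices $i_1,\dots,i_k$ and fixed signs $\epsilon_1,\dots,\epsilon_k$, put

$$R=\frac1n\sum_{i=1}^ny_i\,h\big((x_{i_1},\epsilon_1),\dots,(x_{i_k},\epsilon_k),x_i\big).$$

Let $R_0$ be the same expression formed with the points $x_i^0$. The power $R^q$ is an average of terms bounded by one in absolute value, each involving at most $k+q=s$ indices. The comparison above and Khintchine's inequality give

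$$\mathbb ER^q\le\mathbb ER_0^q+\frac{2s}M\le\Big(\frac qn\Big)^{q/2}+\frac{2s}M\le2\Big(\frac qn\Big)^{q/2}.$$

There are at most $n^k(2n)^k$ choices of $R$, and $q$ is even. Therefore

$$\mathbb E\max R\le\big(2^{k+1}n^{2k}\big)^{1/q}\sqrt{q/n}\le2^{1/4}\sqrt{8k}\;n^{-1/4}\le4\sqrt k\,n^{-1/4}.$$

The right side of (2.3) is at most $\max R$, so some outcome satisfies (3.9). □

## 5. Conclusions

Random convex hulls can represent every class of finite VC dimension with a constant margin, provided that the base functions have enough anchors. The single anchor used by SVMs and stumps does not suffice even for halfplanes. In the worst case over classes of dimension $d$, a positive margin first appears at $d$ anchors, and it remains exponentially small until the number of anchors approaches $2d$. After that, each constant-factor reduction of the margin defect costs order $d$ further anchors. Compression by boosting is optimal up to a constant factor for partial classes.

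Two questions remain open. First, we have not determined the limiting behavior of $\gamma(d,\alpha d)$ for fixed $\alpha>2$, and the constants in the two exponents of (3.7) differ. Second, our upper bounds for $k\ge d$ use a partial class. Total binary classes reach margin one with a number of anchors depending only on $d$ (Moran and Yehudayoff, 2016), and a nearly quadratic number suffices (Cai et al., 2026). We do not know whether a total binary class can have margin bounded away from one with $d$ anchors. Such a class would refute the conjecture of Floyd and Warmuth (1995) that $d$ examples suffice for compression, even when side information is allowed.
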